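# One Score per Region: The Optimal Dimension of Set-Dependent Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** What people choose depends on what else they are offered. Set-dependent aggregation models this by combining $\ell$ item scores through a mechanism that sees the whole choice set. The main theorem of Rosenfeld, Oshiba & Singer (2020) states that $5k+1$ scores match any decision list that divides the choice sets into $k+1$ regions and uses a separate predictor in each. We show that $k+1$ scores suffice for their model and for several behavioral mechanisms, even against decision trees, and that $k+O(\log k)$ suffice for several others. The value $k+1$ is optimal, even with arbitrary scores and a learned neural mechanism. We also show that the original theorem fails in its stated generality. For its class of mechanisms, excluding degenerate ones, the worst-case dimension is $\Theta(kb)$, where $b$ is the bit precision of the predictors.

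## 1. Introduction

A traveler who prefers one flight to another may change her mind when a third appears. A model that gives each item a single score cannot predict this. Its comparison of two items never depends on the rest of the set, a property known as *independence of irrelevant alternatives* (IIA; Luce, 1959).

Set-dependent aggregation avoids IIA by giving each item several scores and letting the choice set determine how they are combined. The number of scores $\ell$ is the dimension of the item representation, so it is natural to ask how much predictive power each score provides.

Rosenfeld et al. (2020) answer this by comparing aggregators with piecewise predictors. These use $k$ tests to assign a choice set to one of $k+1$ regions, and then apply an IIA predictor, or *expert*, fitted to that region. Their main theorem states that dimension $5k+1$ is enough to match the best such predictor. In this paper we determine the dimension that is actually needed. Our contributions are:

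- **One score per region.** For mechanisms that have what we call a gate of width one, and that meet one of two further conditions, $k+1$ scores suffice. This includes the model proposed by Rosenfeld et al., over their own base class. A third condition gives $k+1+\lceil\log_2(k+1)\rceil$.
- **A stronger benchmark.** Regions may be given by any decision tree, and not only by a decision list. Scale invariance, margins and bounds on set size are not required.
- **A matching lower bound.** No fixed architecture built from the usual operations succeeds with $k$ scores, whatever the scores are.
- **The correct rate for general mechanisms.** The hypotheses of the original theorem do not imply any bound that depends on $k$ alone. For $b$-bit experts and non-degenerate mechanisms, we prove that $(4k+1)b+O(1)$ scores suffice and that $\Omega(kb)$ can be necessary.

**Paper organization.** Sec. 2 describes the model and the mechanisms we cover. Sec. 3 states the three theorems, and Sec. 4 concludes. Full proofs are in Appendices A–D.

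### 1.1. Related material

Counting the utilities needed to explain a choice function goes back to Kalai et al. (2002). The closest works to ours are Ambrus & Rozen (2015) and Rosenfeld et al. (2020). The former show that, for non-degenerate scale-invariant mechanisms, five utilities per IIA violation and one further utility suffice on a finite set of items. The latter carry this construction over to featurized items and distributions. We know of no published improvement on the factor five, or of a matching lower bound. From these papers we take the plan of building one module per region and ordering the modules by scale.

Other context-dependent models use pairwise effects (Seshadri et al., 2019), feature effects (Tomlinson & Benson, 2021), or deep networks (Zhang et al., 2026). Xiao & Jia (2026) prove universality and tradeoffs between depth and norm for circuits of logit units. These results concern different model classes and resources.

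Several of our tools are standard. Switching experts on and off is the idea behind mixtures of experts (Jacobs et al., 1991), and the first row of Table 1 below is a direct instance of it. Most behavioral mechanisms cannot switch a score off, and the work lies in cancelling what remains. We also use the conversion of trees to lists (Rivest, 1987), Richardson extrapolation, and the counting of sign patterns (e.g., Goldberg & Jerrum, 1995).

## 2. Model

Let $\mathcal X$ be a space of items. An example $(s,y)\sim D$ consists of a finite set $s\subseteq\mathcal X$ and a choice $y\in s$. All sets and functions are measurable. The error of a set-dependent score $g(x|s)$ is
$$\varepsilon(g)=\Pr\big[g(x|s)\ge g(y|s)\text{ for some }x\in s\setminus\{y\}\big].$$
Thus ties count as errors, for aggregators and experts alike.

Only differences within a set matter. We write $g\equiv g'$ if $g-g'$ depends on $s$ alone. We write $g_m\to g$ if, for every $s$ and all $x,x'\in s$,
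$$g_m(x|s)-g_m(x'|s)\longrightarrow g(x|s)-g(x'|s).$$

**Aggregators.** A *mechanism* is a real function $\psi(t,T)$ of a finite multiset $T$ of reals and an element $t\in T$. For an item score $u:\mathcal X\to\mathbb R$, put $\psi[u](x|s)=\psi(u(x),u(s))$. An aggregator of dimension $\ell$ is
$$g=\sum_{j=1}^{\ell}v_j\,\psi[u_j],\qquad v_j\in\mathbb R. \tag{1}$$
A mechanism is *scale invariant* if $\psi(\alpha t,\alpha T)=\xi(\alpha)\psi(t,T)$ for all real $\alpha$, where $\xi$ is an odd bijection of $\mathbb R$. In this case, which is the one treated by Rosenfeld et al., the coefficients $v_j$ can be absorbed into the scores.

We call $\psi$ *regular* if it is continuous for each size of $T$, and $\psi(t,T)>\psi(t',T)$ whenever $t>t'$.

**Benchmarks.** Fix a class $\mathcal F$ of item scores. A set $s$ *passes the test* $f'\in\mathcal F$ if $f'(x)>0$ for all $x\in s$. A binary tree with a test at each of its $k$ internal nodes divides the choice sets into regions $C_0,\dots,C_k$. Define
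$$\mathrm{TREE}_k=\inf_{\text{trees}}\ \sum_{i=0}^k\Pr[s\in C_i]\ \inf_{f_i\in\mathcal F}\varepsilon(f_i\mid C_i).$$
Define $\mathrm{LIST}_k$ in the same way, allowing only trees in which passing a test always leads to a leaf. Then $\mathrm{TREE}_k\le\mathrm{LIST}_k$. The right-hand side of Theorem 1 of Rosenfeld et al. is $\mathrm{LIST}_k$.

**Base classes.** Let $\sigma$ be the logistic function. The base class $\bar{\mathcal F}$ of Rosenfeld et al. consists of networks with two inputs from $\mathcal F$, two hidden layers of two $\sigma$-units each, and an affine output.

We also use the class $\hat{\mathcal F}_k$ of feed-forward networks with $2k+1$ inputs from $\mathcal F$, at most $5k+3$ hidden $\sigma$-units, and an output that is affine in the hidden units. All the scores we construct share the same hidden units, so the whole representation uses $O(k)$ units.

### 2.1. Inductive bias

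Consider a score that equals an affine function of an expert $f$ on a set of items $P$, and is constant elsewhere. When $s\subseteq P$, the mechanism sees only the variation of $f$. When $s$ also contains an item outside $P$, that item changes the range or the reference point, and hence the sensitivity to $f$. The next definition describes when this effect can be used as a switch.

A *module of width $q$* is an expression
$$M(P,f)=\sum_{j=1}^q\lambda_j\,\psi\big[(a_j+\eta_jf)1_P+a'_j1_{\mathcal X\setminus P}\big],$$
where the real constants $\lambda_j,a_j,\eta_j,a'_j$ do not depend on $P$ or $f$.

**Definition 1 (Gate).** *A gate of width $q$ for $\psi$ consists of modules $M_m$ of width $q$, reals $\Delta_m,\Gamma_m$, and a regular mechanism $\varphi$, such that for all $P\subseteq\mathcal X$ and $f:\mathcal X\to\mathbb R$,*
$$M_m(P,f)-(\Delta_m+\Gamma_mf)1_P\ \to\ 1\{s\subseteq P\}\,\varphi[f]. \tag{2}$$
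*The gate is* **flat** *if $\Gamma_m=0$, and* **clean** *if $\Gamma_m=\Delta_m=0$.*

We call $(\Delta_m+\Gamma_mf)1_P$ the *residual*. It may diverge, but it does not depend on $s$.

**Definition 2.** *A mechanism is* **locally linear** *if there are reals $a$ and $S\ne0$ such that $(m/S)\,\psi[a+f/m]\to f$ for every $f$.*

**Claim 1.** *The mechanisms in Table 1 are regular and have the listed width and property.*

| | Mechanism $\psi(t,T)$ | Width $q$ | Property | $\ell$ in Theorem 1 |
|---|---|---|---|---|
| 1 | $\sigma(\operatorname{mean}T)\,\mu(t-r(T))$, $r$ continuous | 1 | clean | $k+1$ |
| 2 | $H(t,\min T)$ or $H(t,\max T)$, not IIA | 1 | locally linear | $k+1$ |
| 3 | $w(R)\,t$, with $w(\infty)$ finite and $\ne w(0)$ | 1 | locally linear | $k+1$ |
| 4 | $\mu(t-r(T))$, $r$ the mean or midrange | 1 | flat | $k+1+L$ |
| 5 | $(t-\min T)^\rho$, $0<\rho<1$ | 1 | flat | $k+1+L$ |
| 6 | $R^\kappa(t-\min T)$, $\kappa>-1$ not an integer | $\lceil\kappa+1\rceil$ | flat | $q(k+L)+1$ |
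| 7 | $H(t,\min T,\max T)$, generic | 2 | locally linear | $2k+1$ |

*Table 1.* Here $R=\max T-\min T$ and $L=\lceil\log_2(k+1)\rceil$. The function $\mu$ is bounded, continuous and strictly increasing. The function $H$ is $C^1$ with $\partial_1H>0$. The weight $w$ is positive and continuous on $[0,\infty)$, and $C^1$ on $(0,\infty)$. Row 6 is $0$ when $R=0$. "Generic" means that two of the vectors in Eq. (4) are linearly independent.

Row 1 is the model $w(T)\mu(t-r(T))$ of Rosenfeld et al., with a one-unit network for the weight. Their kinked tanh is a valid choice of $\mu$. Row 3 covers weights of the kind used for focusing (Kőszegi & Szeidl, 2013) and relative thinking (Bushong et al., 2021), when they have a finite limit. Row 5 is contextual concavity (Kivetz et al., 2004). Row 6 is, up to $\equiv$, the range-weighted model based on Tversky (1969).

In rows 2 and 7 it is enough that $\psi$ is regular and meets the stated conditions on some open interval of values. For example, row 2 contains the scale-invariant mechanism $t\,(\max_{t'\in T}|t'|)^\kappa$ for every $\kappa>0$.

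## 3. Theoretical Analysis

We first bound the approximation error, then show that the dimension is optimal, and finally consider mechanisms that need not have a gate.

### 3.1. Approximation error

**Theorem 1 (Approximation error).** *Let $\psi$ be regular with a gate of width $q$, and let $\mathcal G$ be its class of aggregators of dimension $\ell$ over $\hat{\mathcal F}_k$. For every $D$, $\mathcal F$ and $k\ge1$,*
$$\inf_{g\in\mathcal G}\varepsilon(g)\le\mathrm{TREE}_k$$
*in each of the following cases:*

1. *$\ell=qk+1$, and the gate is clean or $\psi$ is locally linear.*
2. *$\ell=q\big(k+\lceil\log_2(k+1)\rceil\big)+1$, and the gate is flat.*

*Over the base class $\bar{\mathcal F}$, the infimum is at most $\mathrm{LIST}_k$ with $\ell=qk+1$ for a clean gate, and with $\ell=2qk+1$ for a flat gate.*

For row 1, this replaces $5k+1$ by $k+1$ with the base class and the benchmark unchanged, and with all coefficients $v_j$ equal to one.

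Earlier constructions make every module indifferent, on its own, on the sets that fail its test. We allow each module to leave a residual. The sum of the $k$ residuals is a single item-wise function, and can be cancelled all at once. With local linearity this takes one score. With a flat gate, the sum depends only on a count between $0$ and $k$, and we cancel it using the binary digits of that count.

### 3.2. Optimality

The lower bound applies to a class much larger than Eq. (1). An *architecture of dimension $\ell$* is a function $\Phi:\mathbb R^\ell\times\mathbb R^\ell\times\mathbb R^d\to\mathbb R$, with $d$ finite. Its models are the scores $g$ that satisfy
$$g(x|\{x,x'\})-g(x'|\{x,x'\})=\Phi(u(x),u(x'),\theta)$$
for some parameter $\theta\in\mathbb R^d$ and some map $u:\mathcal X\to\mathbb R^\ell$, which is unrestricted.

We call the architecture *tame* if $\Phi$ is definable in $(\mathbb R,+,\cdot,<,\exp)$. This includes any function built from finitely many arithmetic operations, real powers, exponentials, logarithms and comparisons. In particular, it includes set networks and attention layers of any fixed size with logistic, tanh or ReLU units.

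**Theorem 2 (Lower bound).** *For every $k\ge1$ there is a distribution on choice sets of size two in $\mathbb R^{2k+1}$ with the following properties. For the linear class $\mathcal F$, we have $\mathrm{LIST}_k=0$. For every tame architecture of dimension $\ell\le k$, we have $\inf_{u,\theta}\varepsilon(g)>0$.*

**Corollary 1.** *For tame mechanisms in rows 1–3, the least dimension that always achieves $\mathrm{LIST}_k$, or $\mathrm{TREE}_k$, is exactly $k+1$. For tame mechanisms in rows 4 and 5, and in row 6 with $\kappa<0$, it is $k+O(\log k)$.*

### 3.3. General mechanisms

Rosenfeld et al. state their theorem for all scale-invariant mechanisms with five properties of Ambrus & Rozen. Two of these, neutrality and reinforcement, hold automatically for sums of terms $\psi[u]$. The other three require that $\psi$ is strictly increasing in $t$, that it ignores repeated values in $T$, and that nearly constant scores have a vanishing effect.

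A *triple basis* is an aggregator on three items that strictly prefers $x_1$ in $\{x_1,x_2\}$ and is indifferent on every other subset. Not every such mechanism has one, as $\psi(t,T)=t$ shows, and Ambrus & Rozen obtain theirs under a non-degeneracy condition. We call a mechanism *admissible* if it is scale invariant, has the five properties, and has a triple basis. We call $\mathcal F$ a *$b$-bit class* if each of its members takes at most $2^b$ values.

**Theorem 3 (General mechanisms).** *Allow arbitrary item scores in Eq. (1).*

1. *For every admissible $\psi$ there is a constant $c_\psi$ such that, for every $D$, $k$ and $b$-bit class $\mathcal F$, dimension $(4k+1)b+c_\psi$ gives $\inf_g\varepsilon(g)\le\mathrm{TREE}_k$.*
2. *There is an admissible $\psi$ with the following property. For all $k\ge1$ and $b\ge3$, there are a finite $\mathcal X$, a $b$-bit class and a distribution with $\mathrm{LIST}_k=0$, on which zero error requires $\ell\ge k(b-2)/\log_23$.*
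3. *There is a continuous admissible $\psi$ for which such an instance requires $\ell\ge b-1$ already at $k=1$.*

Taking $b=12$ in part 2 gives $\ell>6k\ge5k+1$. The original theorem therefore fails for every $k\ge1$, over any base class, even when a triple basis exists. Some further hypothesis, such as Definition 1, is needed.

The gap lies between Lemmas 2 and 3 of Rosenfeld et al. The first places a threshold between the expert's values at two fixed items. The second uses the same scores on all choice sets, where that threshold need not separate the best item from the rest. The step is sound for two-valued experts. In that case, part 1 lowers $5k+1$ to $4k+O(1)$ for every admissible mechanism, using unrestricted scores.

## 4. Conclusions

For several commonly used mechanisms, one score per region is both sufficient and necessary. For an arbitrary admissible mechanism, the cost of a region can grow linearly with the precision of its expert.

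We have not determined whether the logarithmic term for flat gates is necessary, or whether $O(k)$ scores suffice in row 6 when $\kappa$ is a positive integer. Our constructions use large weights, so they do not improve norm-based bounds on estimation error.

## A. Inductive Bias

Here we prove Claim 1. Regularity is immediate from the formulas. For continuity in row 6 at $R=0$, note that $|\psi|\le R^{\kappa+1}$.

If $s$ is disjoint from $P$, both sides of Eq. (2) are constant on $s$. We therefore check only *pure* sets, with $s\subseteq P$, and *mixed* sets, which meet both $P$ and its complement. The set $s$ is fixed as $m\to\infty$, and we write $F=\max_{x\in s\cap P}f(x)$.

### A.1. Diminishing sensitivity (rows 1, 4 and 5)

Let $u_m$ equal $f$ on $P$ and $-m$ elsewhere. Take $M_m=\psi[u_m]$ and $\varphi=\psi$. On pure sets $M_m=\psi[f]$ and $1_P\equiv0$, so only mixed sets remain.

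- *Row 1.* The mean tends to $-\infty$ and $\mu$ is bounded, so $M_m\to0$. The gate is clean.
- *Row 4.* The argument of $\mu$ tends to $+\infty$ for items in $P$ and to $-\infty$ for the others. The gate is flat, with $\Delta_m=\mu(\infty)-\mu(-\infty)$.
- *Row 5.* For large $m$ we have $M_m=(m+f)^\rho1_P$, and $(m+f)^\rho-m^\rho\to0$. The gate is flat, with $\Delta_m=m^\rho$.

### A.2. Extreme values as reference points (rows 2 and 7)

Suppose $\psi=H(t,\min T,\max T)$ for values in an open interval $I$. For $a'<a$ in $I$, set
$$S=\partial_1H(a,a,a),\qquad S'=\partial_1H(a,a',a),$$
$$J=\partial_3H(a,a',a)-\partial_3H(a',a',a),\qquad \delta=H(a,a',a)-H(a',a',a).$$
A first-order expansion gives $m\,\psi[a+f/m]\to Sf$. Since $S>0$, the mechanism is locally linear.

Let $u_m$ equal $a+f/m$ on $P$ and $a'$ elsewhere. On a mixed set, for large $m$, its minimum is $a'$ and its maximum is $a+F/m$. Hence
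$$m\,\psi[u_m](x|s)=\begin{cases}mH(a,a',a)+S'f(x)+\partial_3H(a,a',a)F+o(1),&x\in P,\\ mH(a',a',a)+\partial_3H(a',a',a)F+o(1),&x\notin P.\end{cases}$$
On a pure set, $m\,\psi[u_m]\to Sf$ and $F1_P\equiv0$. In both cases,
$$m\,\psi[u_m]-(m\delta+S'f)1_P\ \to\ (S-S')\,1\{s\subseteq P\}f+JF1_P. \tag{3}$$
Define
$$V(a,a')=(S-S',\,J)\in\mathbb R^2. \tag{4}$$
If $(1,0)$ is a linear combination of $q$ such vectors, then the same combination of instances of Eq. (3) is a gate of width $q$, with $\varphi(t,T)=t$. Two independent vectors give row 7.

Now suppose $H$ does not depend on $\max T$, so that $J=0$. If $S=S'$ for all $a'<a$, then
$$\psi(t,T)-\psi(t',T)=\int_{t'}^t\partial_1H(a,a,a)\,da,$$
and $\psi$ is IIA on $I$. Otherwise some $V(a,a')$ is a nonzero multiple of $(1,0)$, and we obtain width one. For $H(t,\max T)$, apply this argument to $-\psi(-t,-T)$, which has the same modules as $\psi$. This gives row 2.

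### A.3. Range weights (rows 3 and 6)

*Row 3.* We have $m\,\psi[f/m]\to w(0)f$, so $\psi$ is locally linear.

There is a sequence $a_m\to\infty$, with $a_m>1$, such that $a_mw'(a_m)\to0$. Otherwise $|w'(a)|\ge c/a$ for some $c>0$ and all large $a$. By continuity $w'$ would then have constant sign, and $w$ would diverge. Choose $0<\eta_m\le m^{-2}$ so small that
$$a_m|w'(a)-w'(a_m)|\le1/m\qquad\text{whenever }|a-a_m|\le m\eta_m.$$

Let $u_m=(a_m+\eta_mf)1_P$. On a mixed set its range is $R=a_m+\eta_mF$ for large $m$. By the mean value theorem,
$$\frac{\psi[u_m]-a_mw(a_m)1_P}{\eta_m}=\Big(a_m\frac{w(R)-w(a_m)}{\eta_m}+w(R)f\Big)1_P\ \to\ w(\infty)f1_P.$$
On a pure set the left side tends to $w(0)f$. Subtracting $w(\infty)f1_P$ and dividing by $w(0)-w(\infty)$ gives Eq. (2), with $\varphi(t,T)=t$.

*Row 6.* Put $\rho=\kappa+1$ and $q=\lceil\rho\rceil$, so that $q>\rho$. Choose $c_1,\dots,c_q$ with
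$$\sum_{j=1}^q c_jj^p=0\quad(p=1,\dots,q-1),\qquad \sum_{j=1}^q c_jj^\rho=1.$$
This system is invertible. Its $q$ exponents are distinct, and by Rolle's theorem a nonzero combination of $q$ distinct real powers has at most $q-1$ positive zeros. Let
$$M_m=m^\rho\sum_{j=1}^qc_j\,\psi[(1+jf/m)1_P].$$

On pure sets, translation invariance and homogeneity give $M_m=\psi[f]$. On mixed sets, for large $m$,
$$M_m(x|s)=m^\rho\,1_P(x)\sum_jc_j\,h(j/m),\qquad h(z)=(1+zF)^\kappa(1+zf(x)).$$
The Taylor terms of $h$ of orders $1,\dots,q-1$ cancel. Therefore $M_m=m^\rho(\sum_jc_j)1_P+O(m^{\rho-q})$, and the gate is flat with $\varphi=\psi$. ∎

## B. Approximation Error

Fix a tree with tests $f'_1,\dots,f'_k$ and experts $f_0,\dots,f_k$, and let $\varepsilon_0$ be the error of this piecewise predictor. It suffices to prove $\inf_{\mathcal G}\varepsilon\le\varepsilon_0$.

### B.1. Preliminaries

**Lemma 1.** *The leaves can be numbered so that there are sets $P_0=\mathcal X,P_1,\dots,P_k$, each an intersection of sets $\{f'_j>0\}$, with*
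$$s\in C_i\iff i=\max\{j:s\subseteq P_j\}.$$
*For a list, each $P_i$ involves at most one test.*

*Proof.* Number the leaves so that, at every node, those below the passing branch have larger indices than those below the failing branch. Let $J_i$ index the tests passed on the path to leaf $i$, and put $P_i=\bigcap_{j\in J_i}\{f'_j>0\}$. Then $J_0$ is empty.

If $s$ reaches leaf $i$, then $s\subseteq P_i$. For $i'>i$, the paths to $i$ and $i'$ separate at a test that belongs to $J_{i'}$ and that $s$ fails. Hence $s\not\subseteq P_{i'}$. ∎

Call a set-dependent score $g$ *attainable* if $\inf_{\mathcal G}\varepsilon\le\varepsilon(g)$. The *closure* of a class of item scores is its smallest superset that is closed under pointwise limits of sequences.

**Lemma 2.** *A limit of attainable scores is attainable. If $\psi$ is continuous, then every aggregator of dimension $\ell$ with scores in the closure of the base class is attainable.*

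*Proof.* Let $g_m\to g$. If $y$ is the strict maximizer of $g$ on the finite set $s$, then it is the strict maximizer of $g_m$ for all large $m$. Fatou's lemma gives $\limsup\varepsilon(g_m)\le\varepsilon(g)$, which proves the first statement.

For the second, fix the coefficients and all scores but one. By continuity and the first statement, the choices of the remaining score that give an attainable aggregator are closed under pointwise limits. Apply this to each score in turn. ∎

### B.2. Base class

Define the count
$$N(x)=\sum_{i=1}^k\big(1-1_{P_i}(x)\big)\in\{0,\dots,k\}.$$

**Lemma 3.** *The closure of $\hat{\mathcal F}_k$ contains every linear combination of the functions $1_{P_i}$ and $f_i1_{P_i}$, $0\le i\le k$, and every function of $N$. For a list, and for each single $i$, the closure of $\bar{\mathcal F}$ contains the span of $1$, $1_{P_i}$ and $f_i1_{P_i}$.*

*Proof.* We take limits successively, holding the later parameters fixed.

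The first layer has the $2k+1$ units
$$h_j=\sigma(m^2f'_j-m),\qquad e_i=\sigma(\gamma f_i).$$
As $m\to\infty$, $h_j$ tends to $1\{f'_j>0\}$. In this limit $n_i=\sum_{j\in J_i}(1-h_j)$ is zero on $P_i$ and at least one elsewhere.

The second layer has the $2k+2$ units
$$p_i=\sigma(-\Lambda n_i),\qquad p'_i=\sigma(e_i-\tfrac12-\Lambda n_i).$$
As $\Lambda\to\infty$, these tend to $\frac12 1_{P_i}$ and $\sigma(\sigma(\gamma f_i)-\frac12)1_{P_i}$.

The third layer has the $k$ units
$$\sigma\Big(\Lambda'\Big(\sum_{i=1}^k(1-2p_i)-j+\tfrac12\Big)\Big),\qquad j=1,\dots,k.$$
As $\Lambda'\to\infty$, these tend to $1\{N\ge j\}$. Together with constants, they span all functions of $N$.

Finally, $\sigma'(0)=\frac14$, so $16(p'_i-p_i)/\gamma$ tends to $f_i1_{P_i}$ as $\gamma\to0$. The network has $5k+3$ units. For a list, $p_i$ and $p'_i$ depend only on $e_i$ and at most one $h_j$, which is the architecture of $\bar{\mathcal F}$. ∎

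### B.3. Proof of Theorem 1

The proof has two steps. We first show that a sum of ideal modules, with suitably scaled experts, is nearly as accurate as the tree. We then obtain this sum as a limit of aggregators by cancelling the residuals.

**Lemma 4.** *Let $\varphi_0,\dots,\varphi_k$ be regular mechanisms and let $\beta>0$. There are $\alpha_0,\dots,\alpha_k>0$ such that*
$$G=\sum_{i=0}^k1\{s\subseteq P_i\}\,\varphi_i[\alpha_if_i] \tag{5}$$
*satisfies $\varepsilon(G)\le\varepsilon_0+2(k+1)\beta$.*

*Proof.* Let $E_i$ be the event that $s\in C_i$ and $y$ is the strict maximizer of $f_i$. Then $\sum_i\Pr[E_i]=1-\varepsilon_0$. Call the difference between the largest and smallest values of a score on $s$ its *spread*.

We choose $\alpha_i$ and $\delta_i>0$ for $i=k,k-1,\dots,0$, starting with $\alpha_k=1$. By continuity, the spread of $\varphi_i[\alpha f_i]$ tends to zero on every set as $\alpha\to0$. For $i<k$, choose $\alpha_i$ so that this spread exceeds $\min_{j>i}\delta_j/k$ with probability at most $\beta$.

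On $E_i$, the item $y$ is also the strict maximizer of $\varphi_i[\alpha_if_i]$. Choose $\delta_i$ so that, with probability at most $\beta$, both $E_i$ occurs and the lead of $y$ is at most $\delta_i$.

Suppose $E_i$ occurs and none of these exceptional events does. By Lemma 1, the terms of Eq. (5) with index above $i$ vanish. The terms with index below $i$ have total spread at most $\delta_i$, while term $i$ gives $y$ a lead greater than $\delta_i$. Hence $G$ predicts $y$. ∎

Take $\varphi_1=\dots=\varphi_k=\varphi$, the mechanism of the gate. We will choose $\varphi_0$ in each case below. Since $\beta$ is arbitrary, it is enough to show that $G$ is attainable. Put
$$g_m=\sum_{i=1}^kM_m(P_i,\alpha_if_i),\qquad r_m=\sum_{i=1}^k(\Delta_m+\Gamma_m\alpha_if_i)1_{P_i}.$$
The aggregator $g_m$ has dimension $qk$, and Eq. (2) gives
$$g_m-r_m+\varphi_0[\alpha_0f_0]\ \to\ G. \tag{6}$$
By Lemma 3, every score used below lies in the closure of $\hat{\mathcal F}_k$. So Lemma 2 applies to each limit.

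**Clean gate.** Take $\varphi_0=\psi$. Here $r_m=0$, so the left side of Eq. (6) is an aggregator of dimension $qk+1$.

**Locally linear mechanism.** Take $\varphi_0(t,T)=t$. For fixed $m$, Definition 2 gives, as $n\to\infty$,
$$g_m+\frac nS\,\psi\Big[a+\frac{\alpha_0f_0-r_m}{n}\Big]\ \to\ g_m-r_m+\alpha_0f_0.$$
The left side has dimension $qk+1$, so the right side is attainable. Now let $m\to\infty$ and use Eq. (6).

**Flat gate.** Take $\varphi_0=\psi$. The scales $\alpha_i$ act on the experts, and do not affect $\Delta_m$. Therefore
$$r_m=\Delta_m(k-N)\equiv-\Delta_mN.$$
Write $N=\sum_{d=0}^{L-1}2^d1_{B_d}$ in binary, where $L=\lceil\log_2(k+1)\rceil$, and define
$$g'_m=\sum_{d=0}^{L-1}2^dM_m(B_d,0).$$
Since $\varphi[0]\equiv0$, Eq. (2) gives $g'_m-\Delta_mN\to0$. Together with Eq. (6), this yields
$$g_m+g'_m+\psi[\alpha_0f_0]\ \to\ G.$$
The left side has dimension $q(k+L)+1$.

**Lists over $\bar{\mathcal F}$.** In the clean case, each score above lies in the span of $1$, $1_{P_i}$ and $f_i1_{P_i}$ for a single $i$. So the second part of Lemma 3 applies. In the flat case, use instead
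$$g'_m=\sum_{i=1}^kM_m(\mathcal X\setminus P_i,0).$$
Again $g'_m-\Delta_mN\to0$. All scores now lie in these spans, and the dimension is $2qk+1$. ∎

## C. Optimality

### C.1. A result from Aschenbrenner et al. (2016)

The structure $(\mathbb R,+,\cdot,<,\exp)$ is o-minimal (Wilkie, 1996). We use the following special case of Theorem 1.1 of Aschenbrenner et al. (2016), who attribute the o-minimal case to Karpinski and Macintyre, to Wilkie, and to Johnson and Laskowski.

**Lemma 5.** *Let $Z\subseteq\mathbb R^\ell\times\mathbb R^p$ be definable in an o-minimal expansion of the real field. There is a constant $K$ such that, for all $n\ge1$ and $w_1,\dots,w_n\in\mathbb R^p$, the map*
$$v\mapsto\big(1\{(v,w_j)\in Z\}\big)_{j\le n}$$
*takes at most $Kn^\ell$ values on $\mathbb R^\ell$.*

### C.2. Proof of Theorem 2

Let $f_0,\dots,f_k,f'_1,\dots,f'_k$ be the coordinates of $\mathbb R^{2k+1}$. Consider the list that tries the tests in the order $f'_k,\dots,f'_1$. It uses $f_i$ if $f'_i$ is the first test passed, and $f_0$ if none is passed. Define two kinds of items:

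- For $\zeta\in\mathbb R^{k+1}$, the item $x_\zeta$ has $f_i=\zeta_i$, and all test coordinates equal to $1$.
- For $0\le i\le k$ and $\tau\in\mathbb R$, the item $z_{i,\tau}$ has all expert coordinates equal to $\tau$. It has $f'_j=1$ if $j=i$, and $f'_j=-1$ otherwise.

The pair $\{x_\zeta,z_{i,\tau}\}$ lies in $C_i$. The list chooses $x_\zeta$ if $\zeta_i>\tau$, and $z_{i,\tau}$ if $\zeta_i<\tau$. Let $D$ draw $\zeta\in[0,1]^{k+1}$, $i$ and $\tau\in[0,1]$ uniformly and independently, and label the pair according to the list. Ties have probability zero, so $\mathrm{LIST}_k=0$.

Fix a tame architecture of dimension $\ell\le k$. Let $K$ be the constant of Lemma 5 for $Z=\{(v,(v',\theta)):\Phi(v,v',\theta)>0\}$. Fix an integer $m\ge2$ with $m>K(k+1)^k$. We show that every model of the architecture satisfies
$$\varepsilon(g)\ge(k+1)^{-2}(2m^2)^{-(k+2)}. \tag{7}$$

For each $a\in\{0,\dots,m-1\}^{k+1}$, draw $\zeta^a$ uniformly from $\prod_i\big[\frac{2a_i}{2m},\frac{2a_i+1}{2m}\big]$. For each $j=1,\dots,m-1$, draw $\tau_j$ uniformly from $\big[\frac{2j-1}{2m},\frac{2j}{2m}\big]$. All draws are independent. Almost surely, $\zeta^a_i>\tau_j$ when $a_i\ge j$, and $\zeta^a_i<\tau_j$ otherwise.

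There are fewer than $(k+1)m^{k+2}$ pairs $\{x_{\zeta^a},z_{i,\tau_j}\}$. The law of each has density at most $(k+1)(2m)^{k+2}$ with respect to $D$. If Eq. (7) fails, a union bound gives an outcome in which $g$ is correct on all these pairs. In that outcome,
$$\Phi\big(u(x_{\zeta^a}),u(z_{i,\tau_j}),\theta\big)>0\iff a_i\ge j.$$
The vectors $u(x_{\zeta^a})$ thus produce $m^{k+1}$ different patterns on the $(k+1)(m-1)$ points $(u(z_{i,\tau_j}),\theta)$. Lemma 5 allows at most $K(k+1)^km^k<m^{k+1}$ patterns, a contradiction. ∎

## D. General Mechanisms

### D.1. Proof of Theorem 3, part 1

**Lemma 6.** *For every admissible $\psi$ there are constants $c_1,c_2,c_3,\beta_1,\beta_2$ with the following property. For all disjoint $A,B\subseteq\mathcal X$, there are scores $u_1,u_2,u_3$ such that*
$$1\{s\subseteq A\cup B\}\,1_A\ \equiv\ \sum_{j=1}^3c_j\psi[u_j]+\beta_11_A+\beta_21_B.$$

*Proof.* On three items, the set-dependent scores modulo $\equiv$ form a vector space of dimension five: one dimension for each pair, and two for the triple. Item-wise functions form a subspace of dimension two, spanned by $1_{x_1}$ and $1_{x_2}$.

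A triple basis shows that $e=1\{s\subseteq\{x_1,x_2\}\}1_{x_1}$ lies in the span of the terms $\psi[u]$. In the three-dimensional quotient by item-wise functions, $e$ is therefore a combination of three such terms. This proves the identity on three items.

Extend the scores to $\mathcal X$ by giving items of $A$ the values of $x_1$, items of $B$ the values of $x_2$, and all other items the values of $x_3$. The identity is preserved because $\psi$ ignores repeated values. ∎

Fix a tree and its experts, and take $P_i$ from Lemma 1. Replace each value of $f_i$ by its rank in $\{0,\dots,2^b-1\}$, which changes no prediction. Put
$$G=\sum_{i=0}^k2^{ib}\,1\{s\subseteq P_i\}\,f_i.$$
On $C_i$, a strict maximizer of $f_i$ leads under $G$ by at least
$$2^{ib}-\sum_{j<i}2^{jb}(2^b-1)=1.$$

For each $i\ge1$ and each binary digit of $f_i$, apply Lemma 6 with $A$ the items of $P_i$ on which that digit is one, and $B=P_i\setminus A$. This gives $G\equiv g+h$, where $g$ is an aggregator of dimension $3kb$ and $h$ is item-wise. Moreover $|h|\le K2^{(k+1)b}$, where $K=\lceil\max(1,|\beta_1|,|\beta_2|)\rceil$.

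Replace $h$ by $h'=\lfloor h\rfloor+K2^{(k+1)b}$. Every difference between two items changes by less than one, so the leads above remain positive. The function $h'$ takes nonnegative integer values with at most $(k+1)b+c_\psi$ binary digits, where $c_\psi=\lceil\log_2(2K+1)\rceil$.

Each digit costs one score. Indeed, for every set $B$,
$$\psi[1_B]\equiv\big(\psi(1,\{0,1\})-\psi(0,\{0,1\})\big)1_B,$$
and the factor is positive. The total dimension is $3kb+(k+1)b+c_\psi=(4k+1)b+c_\psi$. ∎

### D.2. Two admissible mechanisms

Define
$$\psi_1(t,T)=\begin{cases}2t,&\text{if all entries of }T\text{ have the same absolute value},\\ t,&\text{otherwise}.\end{cases}$$
For the second mechanism, call the differences between consecutive values of $T$ its *gaps*. Let $\psi_2(t,T)$ be half the sum of the squared gaps below $t$, minus half the sum of the squared gaps above $t$. This mechanism is continuous. For $t>t'$, the difference $\psi_2(t,T)-\psi_2(t',T)$ is the sum of the squared gaps between $t'$ and $t$.

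Both mechanisms are strictly increasing in $t$ and ignore repeated values. They are scale invariant, with $\xi(\alpha)=\alpha$ and $\xi(\alpha)=\alpha|\alpha|$ respectively. A score of range $R$ has spread at most $2R$ under $\psi_1$ and at most $R^2$ under $\psi_2$, so nearly constant scores have a vanishing effect.

For either mechanism, let $u=(1,-1,0)$ on three items. On $\{x_1,x_2\}$, the term $\psi[u]$ gives $x_1$ a lead of $4$, whereas $u$ gives it a lead of $2$. On all other subsets $\psi[u]\equiv u$. Also $\psi[1_B]\equiv1_B$ for every $B$. Hence
$$\psi[u]-\psi[1_{x_1}]+\psi[1_{x_2}]$$
is a triple basis, and both mechanisms are admissible.

### D.3. Proof of Theorem 3, part 2

We use $\psi_1$, with the list and the items of Sec. C.2. Let $m=2^{b-1}$, and let $o=x_{(0,\dots,0)}$. For $a\in\{0,\dots,m-1\}^{k+1}$, write $x^a$ for the item $x_\zeta$ with $\zeta_i=2a_i+1$. Let $D$ be uniform on the sets
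$$\{o,\ x^a,\ z_{i,2j}\},\qquad 0\le i\le k,\quad 1\le j\le m-1,$$
labeled according to the list. The choice is $x^a$ if $a_i\ge j$, and $z_{i,2j}$ otherwise. On these finitely many items, the coordinates form a $b$-bit class with $\mathrm{LIST}_k=0$.

Suppose $g=\sum_{p=1}^\ell v_p\psi_1[u_p]$ has zero error, and put $U=\sum_pv_pu_p$. Give each item $x$ a *signature* that records, for each $p$, the value $u_p(x)$ if $|u_p(x)|=|u_p(o)|$, and a blank otherwise. There are at most $3^\ell$ signatures.

On $s=\{o,x,z\}$, score $p$ is doubled exactly when $|u_p(x)|=|u_p(z)|=|u_p(o)|$. Therefore
$$g(x|s)-g(z|s)=U(x)-U(z)+\sum_{p\text{ doubled}}v_p\big(u_p(x)-u_p(z)\big),$$
and the last sum depends only on $z$ and the signature of $x$.

Suppose $x^a$ and $x^{a'}$ have the same signature, and $U(x^a)\le U(x^{a'})$. Then $x^{a'}$ beats every $z_{i,2j}$ that $x^a$ beats. Since $g$ has zero error, $a\le a'$ coordinatewise. So the vectors $a$ with a given signature form a chain, whose length is at most $(k+1)(m-1)+1\le2^km$. It follows that
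$$3^\ell\ge\frac{m^{k+1}}{2^km}=2^{k(b-2)}.$$
As $D$ has finite support, the infimum of the error is positive at every dimension below this bound. ∎

### D.4. Proof of Theorem 3, part 3

We use $\psi_2$. Let $n=2^{b-1}$, and take items $x_1,\dots,x_n,z$ with
$$(f_0,f_1,f'_1)(x_j)=(-j,\ j,\ 1),\qquad (f_0,f_1,f'_1)(z)=(-n-1,\ 0,\ -1).$$
These three functions form a $b$-bit class. For $i<j$, the list chooses $x_j$ from $\{x_i,x_j\}$, and $x_i$ from $\{x_i,x_j,z\}$. Let $D$ be uniform on these examples.

Consider an aggregator with scores $u_1,\dots,u_\ell$, where $\ell<b-1$. Since $n>2^\ell$, two items $x_i,x_j$ have the same vector $\big(1\{u_p(x)\ge u_p(z)\}\big)_{p\le\ell}$. Then $u_p(z)$ never lies strictly between $u_p(x_i)$ and $u_p(x_j)$. Adding $z$ thus leaves the gap between them unchanged in every score, so $g(x_i|s)-g(x_j|s)$ is the same on the pair and on the triple. The aggregator errs on one of the two. ∎
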